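\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Lower Bound for the Support of Optimal Strategies in Random Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brandl showed that sign symmetry and uniqueness determine the distribution of the optimal support of a random skew-symmetric game, and observed that his formula fails for general zero-sum games. We determine how small the support can be in the general case. Let an $m\times n$ game be drawn from a distribution that is invariant under negating any row or column and almost surely yields a unique equilibrium. Then the support size stochastically dominates $1+\min\{U,V\}$, where $U\sim\mathrm{Bin}(m-1,1/2)$ and $V\sim\mathrm{Bin}(n-1,1/2)$ are independent. For all $m$ and $n$, some distribution attains this bound exactly. We also construct a single mixture of centered normal distributions such that i.i.d.\ payoffs attain the bound asymptotically along a sequence of sizes. Along this sequence, the support size of square games has a skew-normal limit. Hence, the finite variance assumption in Zhou's central limit theorem for the support size cannot be dropped.
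\end{abstract}

\noindent\textbf{JEL Classification Codes: }C62, C72

\section{Introduction}

In a zero-sum game on an $m\times n$ matrix, one player selects a row, the other selects a column, and the selected entry is paid to the row player. By the minimax theorem, the game has a value and both players have randomized strategies that guarantee it. If these optimal strategies are unique, they randomize over the same number of actions. We call this number the \emph{support size} of the game and denote it by $K$.

For skew-symmetric matrices, \citet{Bra17} proved that the optimal support of a random game is uniformly distributed over the sets of odd cardinality. He needs only two assumptions: the distribution is invariant under negating a set of rows together with the corresponding columns, and the optimal strategy is almost surely unique. He also points out that skew-symmetry cannot be omitted, since a $2\times 2$ game with independent standard normal payoffs is totally mixed with probability $1/3$. This leaves open what assumptions of this kind do imply for general zero-sum games. In such games rows and columns are not paired. We therefore call a distribution \emph{symmetric} if it is invariant under negating any single row or column. It is \emph{regular} if the equilibrium is almost surely unique. Neither condition requires independence or the existence of moments.

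In this paper we find the best possible lower bound on $K$ under these two conditions. Let $U\sim\mathrm{Bin}(m-1,1/2)$ and $V\sim\mathrm{Bin}(n-1,1/2)$ be independent. Every symmetric, regular distribution satisfies
\[
1+\min\{U,V\}\ \preceq\ K\ \preceq\ 1+\max\{U,V\},
\]
where $\preceq$ denotes stochastic dominance (Theorem~\ref{thm:bound}). Two constructions show that the lower bound cannot be improved. The first attains it exactly for all $m$ and $n$ (Theorem~\ref{thm:exact}). The second, which is our main example, has i.i.d.\ payoffs drawn from one fixed mixture of centered normal distributions (Theorem~\ref{thm:iid}). As the number of rows tends to infinity along a suitable sequence, square games with these payoffs satisfy
\[
\frac{K-n/2}{\sqrt n/2}\ \Longrightarrow\ \min\{\zeta_1,\zeta_2\},
\]
where $\zeta_1$ and $\zeta_2$ are independent standard normal variables. Along the same sequence, and for any fixed ratio $m/n\ge 1$, the column player asymptotically uses only half of his actions.

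Supports of random zero-sum games have mostly been studied for i.i.d.\ payoffs. \citet{FaMa87} observed in simulations that square games use about half of the actions, and bounded the probability of full support by $2^{-(n-1)}$. For normal payoffs, \citet{Jon04} proved that $\E K=(1/2+o(1))n$ and that $0.1n<K<0.9n$ with high probability. The replica computation of \citet{BeEn98} predicts a fraction of used actions that varies with $m/n$. \citet{Rob06} found the exact distribution of $K$ for Cauchy payoffs. As for the value, \citet{Cov66} computed the probability that it is positive by averaging over signs, and \citet{CoMa26} determined its order of magnitude for normal payoffs.

The closest work is that of \citet{Zho26}. For square games with i.i.d.\ payoffs from a fixed symmetric distribution of finite positive variance, he shows that $(K-n/2)/\sqrt{n/8}$ is asymptotically standard normal. Theorem~\ref{thm:iid} shows that this is false without the variance assumption, even for payoffs with a smooth, bounded, unimodal density. Parts of Zhou's argument need no moments. For square games with i.i.d.\ symmetric atomless payoffs he obtains $\Prob(|K-n/2|\ge u)\le 4e^{1/4-u^2/(16n)}$, and an asymptotic form of our two bounds for such games can be read off from his equation~(2.4). Theorem~\ref{thm:bound} holds at every finite size and without independence, and it replaces the constant $1/16$ in the exponent by the optimal constant $2$. Zhou also uses a sign average to identify the positive value with the distance to a random convex hull. Our Lemma~\ref{lem:bijection} is a bijective form of such an identity that keeps track of the strategies.

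The proof has three parts. First, Lemma~\ref{lem:bijection} converts random row signs into a random set of rows in an $\ell_1$-minimization problem, and Lemma~\ref{lem:count} bounds the number of column signs for which this problem has few tight constraints. Together they yield Theorem~\ref{thm:bound}. Second, Lemma~\ref{lem:excess} expresses the gap between the two sides of the lower bound through the expected number of actions that would be profitable additions with either sign. Third, we construct games with very few such actions. In the i.i.d.\ example, a few columns without large entries force the optimal strategy to be spread out, and Lemma~\ref{lem:count} allows us to verify this on a uniformly random set of columns in place of the unknown support.

\section{Preliminaries}

A \emph{game} is a matrix $G\in\R^{M\times N}$, where $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. The sub-matrix with rows $I$ and columns $J$ is $G_{I,J}$. For a vector $x$, let $x_+=\{i\colon x_i>0\}$. An \emph{equilibrium} is a pair of probability vectors $(q,p)\in\R^M\times\R^N$ such that
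\[
Gp\le v\one\quad\text{and}\quad G^Tq\ge v\one
\]
for some $v\in\R$. The number $v=\val(G)$ is the \emph{value}, and $q$ and $p$ are \emph{optimal strategies}. The first inequality is tight on $q_+$ and the second is tight on $p_+$. Any optimal $q$ and any optimal $p$ form an equilibrium. Passing from $G$ to $-G^T$ exchanges the players and negates the value.

We say that $G$ is \emph{generic} if all its square sub-matrices are non-singular and, for every sub-matrix $F$ of $G$ or $G^T$ with more rows than columns, the column space of $F$ contains no non-zero vector with entries in $\{-1,0,1\}$. Non-generic games lie in the zero sets of finitely many non-zero polynomials, so they form a Lebesgue null set. Genericity is preserved by transposing, by taking sub-matrices, and by negating rows or columns. We record some standard consequences.

\begin{lemma}\label{lem:generic}
A generic game $G$ has value $v\neq 0$ and a unique equilibrium $(q,p)$. Moreover, $|q_+|=|p_+|$, $(Gp)_i\notin\{0,v\}$ for $i\notin q_+$, and $(G^Tq)_j\notin\{0,v\}$ for $j\notin p_+$.
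\end{lemma}

\begin{proof}
Let $(q,p)$ be an equilibrium. If $v=0$, then both the rows and the columns of $G_{q_+,p_+}$ are linearly dependent, which contradicts genericity. So $v\ne0$. Let
\[
I=\{i\colon (Gp)_i\in\{0,v\}\}\supseteq q_+\quad\text{and}\quad J=\{j\colon (G^Tq)_j\in\{0,v\}\}\supseteq p_+.
\]
The column space of $G_{I,p_+}$ contains a non-zero vector with entries in $\{0,1\}$, so $|I|\le|p_+|$. Likewise, $|J|\le|q_+|$. Hence $I=q_+$, $J=p_+$, and $|I|=|J|$. If $p'$ is also optimal, the same argument applied to $(q,p')$ gives $p'_+=J$. Then $G_{I,J}p'_J=v\one$ implies $p'=p$. Uniqueness of $q$ is analogous.
\end{proof}

We will use Schl\"afli's formula for the number of regions of a central hyperplane arrangement \citep[see][]{Cov66}.

\begin{proposition}[Schl\"afli]\label{prop:schlafli}
Let $F\in\R^{k\times n}$ have no singular square sub-matrix. The number of $t\in\{\pm1\}^n$ for which some $x\in\R^k$ satisfies $t_j(F^Tx)_j>0$ for all $j$ is $2\sum_{i<k}\binom{n-1}{i}$.
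\end{proposition}

\section{Symmetric Distributions}

For $s\in\{\pm1\}^M$ and $t\in\{\pm1\}^N$, let $G^{s,t}$ be the game with entries $s_iG_{ij}t_j$. Let $X$ be a random game with distribution $\mathcal X$. Then $\mathcal X$ is \emph{symmetric} if $X^{s,t}\sim\mathcal X$ for all $s$ and $t$.\footnote{Brandl's condition for skew-symmetric games is the case $s=t$. For general square games it would be too weak: the identity matrix is invariant under these maps and is totally mixed.} It is \emph{regular} if $X$ almost surely has a unique equilibrium $(q,p)$, and in this case we write $K=|p_+|$. It is \emph{generic} if $X$ is almost surely generic. Absolutely continuous distributions are generic, and generic distributions are regular.

Throughout, $U\sim\mathrm{Bin}(m-1,1/2)$, $V\sim\mathrm{Bin}(n-1,1/2)$, and $\xi\sim\mathrm{Bin}(1,1/2)$ are independent, and
\[
L=1+\min\{U,V\}.
\]
The events
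\begin{equation}\label{eq:events}
E_+=\{V<U+\xi\}\quad\text{and}\quad E_-=\{U<V+1-\xi\}
\end{equation}
are complementary. We have $L=1+V$ on $E_+$ and $L=1+U$ on $E_-$. We write $Y\preceq Y'$ if $\Prob(Y>k)\le\Prob(Y'>k)$ for all $k$. Equivalently, $Y$ and $Y'$ can be coupled so that $Y\le Y'$.

For a game $G$, a set $S\subseteq M$, and $t\in\{\pm1\}^N$, consider the program
\[
\LP(S,t)\colon\quad\text{minimize }\|x\|_1\quad\text{subject to}\quad x_{M\setminus S}=0\ \text{ and }\ t_j(G^Tx)_j\ge1\text{ for all }j\in N.
\]
The next lemma shows that choosing signs for the rows amounts to choosing the set $S$.

\begin{lemma}\label{lem:bijection}
Let $G$ be generic and fix $t$. For each $s$ with $v=\val(G^{s,t})>0$, let $(q,p)$ be the equilibrium of $G^{s,t}$ and let $S=(G^{s,t}p)_+$. Then $x=(s_iq_i/v)_{i\in M}$ is the unique solution of $\LP(S,t)$, and its set of tight inequalities is $p_+$. The map $s\mapsto S$ is a bijection from $\{s\colon\val(G^{s,t})>0\}$ to $\{S\colon\LP(S,t)\text{ is feasible}\}$.
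\end{lemma}

\begin{proof}
After negating columns, we may assume that $t=\one$. The dual program maximizes $\sum_jy_j$ subject to $y\ge0$ and $|(Gy)_i|\le1$ for all $i\in S$.

Given $s$, let $y=p/v$. Since $0<s_i(Gy)_i\le1$ for $i\in S$, the vector $y$ is dual feasible. Since $q_+\subseteq S$, the vector $x$ is primal feasible. Both have objective value $1/v$, so both are optimal. By Lemma~\ref{lem:generic}, the tight inequalities of $x$ are those in $p_+$, and $\{i\in S\colon|(Gy)_i|=1\}=q_+$. By complementary slackness, every primal solution $x'$ vanishes outside $q_+$ and satisfies $(G^Tx')_j=1$ on $p_+$. Every dual solution $y'$ vanishes outside $p_+$ and satisfies $(Gy')_i=s_i$ on $q_+$. As $G_{q_+,p_+}$ is non-singular, $x'=x$ and $y'=y$.

In particular, $S$ determines $y$. By Lemma~\ref{lem:generic}, $Gy$ has no zero entry. Thus $s_i=\sgn(Gy)_i$ for $i\in S$ and $s_i=-\sgn(Gy)_i$ for $i\notin S$, which proves injectivity.

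Now let $S$ be any set for which the program is feasible. Let $x$ and $y$ be primal and dual solutions with objective value $w>0$. Choose $s$ such that $s_i(Gy)_i\ge0$ for $i\in S$ and $s_i(Gy)_i\le0$ for $i\notin S$. If $x_i\neq0$, complementary slackness gives $(Gy)_i=\sgn x_i$, and so $s_ix_i>0$. Hence $q=(s_ix_i/w)_{i\in M}$ and $p=y/w$ form an equilibrium of $G^{s,t}$ with value $1/w$. Since $G^{s,t}p$ has no zero entry, $(G^{s,t}p)_+=S$.
\end{proof}

It follows that one set attached to the equilibrium has the same distribution for all symmetric, generic $\mathcal X$, just as the support does for skew-symmetric games.

\begin{proposition}\label{prop:law}
Let $\mathcal X$ be symmetric and generic. Then, for every $S\subseteq M$,
\[
\Prob\bigl(\val(X)>0\text{ and }(Xp)_+=S\bigr)=2^{-m}\,\Prob(V<|S|).
\]
\end{proposition}

\begin{proof}
Replace $X$ by $X^{s,t}$ with independent, uniformly random $s$ and $t$, and condition on $X$. By Lemma~\ref{lem:bijection}, the number of pairs $(s,t)$ for which the event occurs is the number of $t$ for which $\LP(S,t)$ is feasible. By Proposition~\ref{prop:schlafli}, this number is $2^n\,\Prob(V<|S|)$.
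\end{proof}

Summing over $S$ recovers the formula of \citet{Cov66}, namely $\Prob(\val(X)>0)=\Prob(E_+)$. We denote this probability by $c_{m,n}$.

\section{The Bound}

A family $\mathcal D$ of subsets of $N$ is \emph{downward closed} if it contains all subsets of its members. Let $\mathcal D_{\mathrm{even}}$ and $\mathcal D_{\mathrm{odd}}$ consist of its members of even and odd cardinality. The proof of the following lemma uses the triangular criterion for linear independence of polynomials \citep[see][]{BaFr92}.

\begin{lemma}\label{lem:count}
Let $G$ be generic, $S\subseteq M$, and $\mathcal D$ downward closed. If $\LP(S,t)$ is feasible, let $J(t)\subseteq N$ be the set of tight inequalities of its solution. Then
\[
|\{t\colon\LP(S,t)\text{ is feasible and }J(t)\in\mathcal D\}|\ \le\ 2\min\{|\mathcal D_{\mathrm{even}}|,|\mathcal D_{\mathrm{odd}}|\}\ \le\ |\mathcal D|.
\]
\end{lemma}

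\begin{proof}
Call $t$ feasible if $\LP(S,t)$ is. Let $x(t)$ be the solution, which is unique by Lemma~\ref{lem:bijection}, and let $w(t)=\|x(t)\|_1$. Clearly, $-t$ is also feasible, $J(-t)=J(t)$, and $w(-t)=w(t)$.

We claim that $w(u)>w(t)$ whenever $u\neq t$ is feasible and agrees with $t$ on $J(t)$. Indeed, $x(u)$ then satisfies all inequalities of $\LP(S,t)$ that are tight at $x(t)$. So $(1-\epsilon)x(t)+\epsilon x(u)$ is feasible for $\LP(S,t)$ if $\epsilon>0$ is small. This vector differs from $x(t)$, because $G^Tx(u)$ and $G^Tx(t)$ have different sign patterns. By uniqueness, its norm exceeds $w(t)$, and the claim follows from convexity of the norm.

The vectors to be counted come in pairs $\{t,-t\}$. Choose representatives $t^1,\dots,t^r$ of these pairs such that $w(t^1)\le\dots\le w(t^r)$, and let
\[
f_a(z)=\prod_{j\in J(t^a)}\frac{1+t^a_jz_j}{2}\qquad(a=1,\dots,r).
\]
Then $f_a(t^a)=1$. By the claim, $f_a(-t^a)=0$ and $f_a(\pm t^b)=0$ for $b<a$. Thus, for either choice of $\sigma\in\{\pm1\}$, the values of the polynomials $f_a(z)+\sigma f_a(-z)$ at $t^1,\dots,t^r$ form a triangular matrix with unit diagonal. So these $r$ polynomials are linearly independent. They lie in the span of the monomials $\prod_{j\in D}z_j$ with $D\in\mathcal D_{\mathrm{even}}$ if $\sigma=1$, and with $D\in\mathcal D_{\mathrm{odd}}$ if $\sigma=-1$. Hence $r\le\min\{|\mathcal D_{\mathrm{even}}|,|\mathcal D_{\mathrm{odd}}|\}$.
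\end{proof}

\begin{theorem}\label{thm:bound}
Let $\mathcal X$ be a symmetric, regular distribution of $m\times n$ games. Then
\[
1+\min\{U,V\}\ \preceq\ K\ \preceq\ \max\{U+\xi,\,V+1-\xi\}.
\]
In particular, if $m=n$, then $\Prob(|K-n/2|\ge u)\le4e^{-2u^2/n}$ for all $u\ge0$.
\end{theorem}

\begin{proof}
First assume that $\mathcal X$ is generic. Let $k\ge1$ and $\mathcal D=\{D\subseteq N\colon|D|\le k\}$. The number of members of $\mathcal D$ whose cardinality has the parity of $k-1$ is
\[
\binom n{k-1}+\binom n{k-3}+\dots=\sum_{i<k}\binom{n-1}i.
\]
By Lemma~\ref{lem:count} and Proposition~\ref{prop:schlafli}, for each $S$ at most $2^n\,\Prob(V<\min\{k,|S|\})$ feasible vectors $t$ satisfy $|J(t)|\le k$. Now average over signs as in the proof of Proposition~\ref{prop:law}. The size of a uniformly random subset of $M$ is distributed as $U+\xi$, so Lemma~\ref{lem:bijection} gives
\[
\Prob(K\le k,\ \val(X)>0)\le\Prob(V<\min\{k,U+\xi\})=\Prob(L\le k,\ E_+).
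\]
The same argument for $-X^T$ gives $\Prob(K\le k,\ \val(X)<0)\le\Prob(L\le k,\ E_-)$. Adding both inequalities proves $L\preceq K$.

If $\val(X)>0$, then $q_+\subseteq(Xp)_+$. Proposition~\ref{prop:law}, applied to $X$ and $-X^T$, therefore yields
\[
\Prob(K>k)\le\Prob(U+\xi>k,\ E_+)+\Prob(V+1-\xi>k,\ E_-).
\]
This implies the upper bound.

Now let $\mathcal X$ be merely regular. Let $X'$ have i.i.d.\ standard normal entries, independent of $X$. For each $r\in\mathbb N$, the distribution of $X+X'/r$ is symmetric and generic. Almost surely, the equilibria of these games converge to the unique equilibrium $(q,p)$ of $X$, since each limit point is an equilibrium of $X$. A unique equilibrium is quasi-strict, i.e., $(Xp)_i<\val(X)$ for $i\notin q_+$ and $(X^Tq)_j>\val(X)$ for $j\notin p_+$ \citep[Lemma~1]{Bra17}. Hence, the supports equal $q_+$ and $p_+$ for all large $r$, and both bounds pass to the limit.

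If $m=n$, then $U+\xi$ and $V+1-\xi$ are both $\mathrm{Bin}(n,1/2)$, and $L$ is at least their minimum. The tail estimate follows from Hoeffding's inequality.
\end{proof}

Next we measure how far $K$ is from the lower bound. Let $\mathcal X$ be generic and $n\ge2$. For $j\in N$, let $v^j$ be the value and $q^j$ the optimal row strategy of the game obtained from $X$ by deleting column $j$. Column $j$ is \emph{small} if
\[
|(X^Tq^j)_j|<v^j.
\]
This requires $v^j>0$. Let $\gamma(X)$ be the expected number of small columns. The following identity is obtained by leave-one-out counting, as in the sampling lemma of \citet{GaWe01}.

\begin{lemma}\label{lem:excess}
Let $m,n\ge2$ and let $\mathcal X$ be symmetric and generic. Then
\[
\E K-\E L=\tfrac12\bigl(\gamma(X)-c_{m,n-1}\bigr)+\tfrac12\bigl(\gamma(-X^T)-c_{n,m-1}\bigr).
\]
\end{lemma}

\begin{proof}
By uniqueness of equilibria, we have $\val(X)>0$ and $j\notin p_+$ if and only if $(X^Tq^j)_j\ge v^j>0$. Negating column $j$ changes neither $q^j$ nor $v^j$. So this event has probability $\frac12(c_{m,n-1}-\Prob(j\text{ is small}))$. Summing over $j$ gives
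\[
\E\bigl[(n-K)\one_{\{\val(X)>0\}}\bigr]=\tfrac12\bigl(n\,c_{m,n-1}-\gamma(X)\bigr).
\]
On $E_+$, the variable $n-L=n-1-V$ counts the failures among the $n-1$ trials that make up $V$. Given that a particular trial fails, $E_+$ has probability $c_{m,n-1}$. Hence
\[
\E\bigl[(n-L)\one_{E_+}\bigr]=\tfrac12(n-1)\,c_{m,n-1}.
\]
Since $\Prob(\val(X)>0)=\Prob(E_+)$, subtraction yields
\[
\E\bigl[K\one_{\{\val(X)>0\}}\bigr]-\E\bigl[L\one_{E_+}\bigr]=\tfrac12\bigl(\gamma(X)-c_{m,n-1}\bigr).
\]
Add the corresponding identity for $-X^T$ and $E_-$.
\end{proof}

\section{The Examples}

The first example scales rows and columns by powers of a large number. This device is familiar from the analysis of the simplex method under sign-invariant distributions \citep{AdMe85,Tod86}.

\begin{theorem}\label{thm:exact}
For all $m,n\ge1$, there is a symmetric, regular distribution of $m\times n$ games under which $K$ has the same distribution as $1+\min\{U,V\}$.
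\end{theorem}

\begin{proof}
Choose $W\in\R^{M\times N}$ such that $G=(\lambda^{i+j}W_{ij})_{i,j}$ is generic for every positive integer $\lambda$. Almost every $W$ has this property. Let $X=G^{s,t}$ with independent, uniformly random $s$ and $t$. Its distribution is symmetric and generic. If $m=1$ or $n=1$, then $K=L=1$. So let $m,n\ge2$.

We claim that, for large $\lambda$, no column $j\ge2$ is ever small. Assume that $v^j>0$, and let $I$ and $J$ be the supports of the equilibrium after deleting column $j$. For $h\in N\setminus J$, write $W^{s,t}_{I,h}=\sum_{l\in J}a_lW^{s,t}_{I,l}$. By Cramer's rule, the coefficients $a_l$ are ratios of minors of $W$ up to sign. So they lie in a finite set of non-zero numbers that does not depend on $\lambda$. Since $(X^Tq^j)_l=v^j$ for $l\in J$, we get
\[
(X^Tq^j)_h=v^j\sum_{l\in J}\lambda^{h-l}a_l.
\]
If $\lambda$ is large enough in terms of $W$, the sum has absolute value less than $1$ for $h<\min J$ and greater than $1$ for $h>\min J$. Column $1$ was not deleted, so $(X^Tq^j)_1\ge v^j$. This forces $\min J=1$. Taking $h=j$ now shows that $j$ is not small.

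It follows that $\gamma(X)\le\Prob(v^1>0)=c_{m,n-1}$. The game $-X^T$ has the same form, so also $\gamma(-X^T)\le c_{n,m-1}$ for large $\lambda$. Lemma~\ref{lem:excess} gives $\E K\le\E L$. Since $L\preceq K$ by Theorem~\ref{thm:bound}, the two distributions coincide.
\end{proof}

In particular, the constant $2$ in the exponent of Theorem~\ref{thm:bound} is optimal.

We now turn to i.i.d.\ payoffs, for which we cannot prescribe scales of rows and columns. Instead, we add rare but very large payoffs. Let $d$ be a large integer and assume that
\begin{equation}\label{eq:range}
d/\sqrt{\ln d}\le m,n\le d.
\end{equation}
Let
\[
\alpha=\frac{1.8\ln d}{d}\quad\text{and}\quad\beta=\frac{(\ln d)^2}{d}.
\]
A random variable is \emph{$\alpha$-sparse} if it is standard normal with probability $\alpha$ and $0$ otherwise. Let $A$, $B$, and $C$ be independent $m\times n$ matrices with i.i.d.\ entries. The entries of $A$ are $\alpha$-sparse, those of $B$ are $\beta$-sparse, and those of $C$ have an arbitrary even density. For positive integers $\lambda$, let
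\[
X_\lambda=\lambda^2A+\lambda B+C.
\]
The distribution of $X_\lambda$ is symmetric and absolutely continuous. Our aim is to show that column $n$ is unlikely to be small when $\lambda$ is large.

Let $N'=N\setminus\{n\}$. Given $A$, $B$, and $S\subseteq M$, call a set $J\subseteq N'$ \emph{good} if there are $J'\subseteq J$, $Z\subseteq S$, and $j_0\in N'$ with the following two properties.
\begin{enumerate}
\item[(i)] $A_{Z,J'}=0$, $A_{S,j_0}=0$, and $B_{Z,j_0}=0$.
\item[(ii)] Let $H\in\R^{S\times J'}$ agree with $B$ on the rows in $Z$ and with $A$ on the rows in $S\setminus Z$. Then every set of at most $0.4n$ rows of $H$ is linearly independent.
\end{enumerate}
The sets that are not good form a downward closed family. We first show that a solution whose tight inequalities form a good set has many large coordinates.

\begin{lemma}\label{lem:spread}
Fix $A$, $B$, $C$, $S$, and a good set $J$. For all sufficiently large $\lambda$, the following holds. If $x\in\R^M$ vanishes outside $S$ and $|(X_\lambda^Tx)_j|\ge1$ for all $j\in N'$, with equality for $j\in J$, then $|x_i|\ge\lambda^{-3/2}$ for more than $0.4n$ indices $i$.
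\end{lemma}

\begin{proof}
Assume for contradiction that there are counterexamples $x$ along a sequence $\lambda\to\infty$. Define $z\in\R^S$ by $z_i=\lambda x_i$ for $i\in Z$ and $z_i=\lambda^2x_i$ for $i\in S\setminus Z$. By (i),
\[
(X_\lambda^Tx)_{j_0}=O(\|z\|/\lambda)\quad\text{and}\quad(X_\lambda^Tx)_j=(H^Tz)_j+O(\|z\|/\lambda)\ \text{ for }j\in J',
\]
where the implied constants depend only on $B$ and $C$. The first equation shows that $\|z\|\ge\kappa\lambda$ for some constant $\kappa>0$. The left-hand side of the second has absolute value $1$, so $H^Tz/\|z\|\to0$. By assumption, all but at most $0.4n$ coordinates satisfy $|z_i|\le\lambda^{1/2}=o(\|z\|)$. Hence, a limit point of $z/\|z\|$ is a unit vector in the null space of $H^T$ with at most $0.4n$ non-zero entries. This contradicts (ii).
\end{proof}

\begin{lemma}\label{lem:good}
Let $S\subseteq M$ and $J\subseteq N'$ be uniformly random, independently of each other and of $A$ and $B$. If $d$ is sufficiently large and \eqref{eq:range} holds, then $J$ is good with probability at least $1-d^{-2}$.
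\end{lemma}

\begin{proof}
We discard four events, each of which has probability $o(d^{-2})$ uniformly in $m$ and $n$. First, by Hoeffding's inequality, we may condition on sets $S$ and $J$ with $|S|\le0.51d$ and $0.49n\le|J|\le0.51n$. Let $h_0=d/(\ln d)^3$, and note that $h_0=o(n)$. For $R\subseteq S$, let $\Gamma(R)$ be the set of $j\in J$ with $A_{R,j}\neq0$.

Second, suppose that some $R\subseteq S$ of size $h$ with $h_0<h\le0.42n$ has $|\Gamma(R)|\le1.1h$. Then $A_{R,J\setminus T}=0$ for some $T\subseteq J$ of size $\lfloor1.1h\rfloor$, and $|J\setminus T|\ge0.02n$. By $\binom dk\le(ed/k)^k$, there are at most $(e(\ln d)^3)^{2.1h}$ pairs $(R,T)$. Since $\alpha n\ge1.8\sqrt{\ln d}$, the probability that such a set $R$ exists is at most
\[
\sum_{h>h_0}\Bigl((e(\ln d)^3)^{2.1}\,e^{-0.036\sqrt{\ln d}}\Bigr)^h\le\sum_{h>h_0}2^{-h}=o(d^{-2}).
\]
We discard this event. Let $Z$ be a largest subset of $S$ with $|Z|\le0.42n$ and $|\Gamma(Z)|\le1.1|Z|$, with ties broken by a fixed rule. The empty set qualifies, so $Z$ exists, and $|Z|\le h_0$. Let $J'=J\setminus\Gamma(Z)$, so that $A_{Z,J'}=0$. If $R\subseteq S\setminus Z$ and $|R|\le0.4n$, then $|Z\cup R|\le0.42n$. The maximality of $Z$ therefore implies
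\begin{equation}\label{eq:expand}
|\Gamma(R)\cap J'|\ge1.1|R|.
\end{equation}
Observe that $Z$ and $J'$ depend only on the positions of the non-zero entries of $A_{S,J}$.

Third, suppose that for some $R\subseteq Z$ of size $h\ge1$ the matrix $B_{R,J'}$ has fewer than $11h$ non-zero columns. Then $B_{R,J'\setminus T}=0$ for some $T\subseteq J'$ of size $11h$, and $|J'\setminus T|\ge0.49n-12.1h_0\ge0.4n$. Since $B$ is independent of $A$ and $\beta n\ge(\ln d)^{3/2}$, this has probability at most
\[
\sum_{h\ge1}\Bigl(d^{12}e^{-0.4(\ln d)^{3/2}}\Bigr)^h=o(d^{-2}).
\]
We discard this event as well. Now let $R\subseteq S$ with $|R|\le0.4n$. By \eqref{eq:expand}, the number of non-zero columns of $H_{R,J'}$ is at least
\[
\max\{1.1|R\setminus Z|,\ 11|R\cap Z|\}\ \ge\ \tfrac{10}{11}\cdot1.1|R\setminus Z|+\tfrac1{11}\cdot11|R\cap Z|\ =\ |R|.
\]
By Hall's theorem, the rows in $R$ can be matched to distinct columns along non-zero entries of $H$. The corresponding minor is a non-zero polynomial in the non-zero entries of $H$. Given the positions of the non-zero entries of $A$ and $B$, these entries are independent standard normal variables. So (ii) holds almost surely.

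Fourth, there are at least $0.48n$ columns in $N'\setminus J$, and their entries are independent of $Z$. Each of these columns independently satisfies $A_{S,j}=0$ and $B_{Z,j}=0$ with probability at least
\[
(1-\alpha)^{0.51d}(1-\beta)^{h_0}\ge\tfrac12d^{-0.92}.
\]
Thus, a column $j_0$ as in (i) exists except with probability at most $\exp(-0.24\,n\,d^{-0.92})=o(d^{-2})$.
\end{proof}

The set of tight inequalities depends on the payoffs, so Lemma~\ref{lem:good} does not apply to it directly. Lemma~\ref{lem:count} shows that it is no more likely to fail than a uniformly random set.

\begin{proposition}\label{prop:small}
There is $d_0$ such that, for every $d\ge d_0$ and every even density of the entries of $C$, some positive integer $\lambda$ satisfies
\[
\gamma(X_\lambda)\le n\,d^{-0.72n/d}+1
\]
for all $m$ and $n$ as in \eqref{eq:range}.
\end{proposition}

\begin{proof}
Let $d_0$ be large enough for Lemma~\ref{lem:good}, and fix $m$ and $n$. Let $S\subseteq M$ and $t\in\{\pm1\}^{N'}$ be uniformly random, independently of each other and of the matrices. Consider $\LP(S,t)$ for the game $(X_\lambda)_{M,N'}$. Let $F_\lambda$ be the event that it is feasible. On this event, let $x_\lambda$ be its solution and $J_\lambda$ the set of tight inequalities. By symmetry and Lemma~\ref{lem:bijection},
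\begin{equation}\label{eq:small}
\Prob(\text{column $n$ of $X_\lambda$ is small})=\Prob\bigl(F_\lambda,\ |(X_\lambda^Tx_\lambda)_n|<1\bigr).
\end{equation}

Condition on $A$, $B$, $C$, and $S$, and let $\mathcal D$ be the family of subsets of $N'$ that are not good. It does not depend on $t$. By Lemma~\ref{lem:count}, the conditional probability that $F_\lambda$ occurs and $J_\lambda\in\mathcal D$ is at most $|\mathcal D|/2^{n-1}$. Taking expectations and applying Lemma~\ref{lem:good} gives
\[
\Prob(F_\lambda,\ J_\lambda\text{ is not good})\le d^{-2}.
\]

Let $I_\lambda=\{i\colon|(x_\lambda)_i|\ge\lambda^{-3/2}\}$. There are only finitely many good sets, so Lemma~\ref{lem:spread} and dominated convergence show that
\[
\Prob(F_\lambda,\ J_\lambda\text{ is good},\ |I_\lambda|\le0.4n)\to0\quad\text{as }\lambda\to\infty.
\]

Lastly, condition on $S$, $t$, and the first $n-1$ columns of $A$, $B$, and $C$, and assume that $F_\lambda$ occurs with $|I_\lambda|>0.4n$. The probability that $A_{I_\lambda,n}=0$ is at most $(1-\alpha)^{0.4n}\le d^{-0.72n/d}$. Otherwise, condition also on the last columns of $B$ and $C$ and on the positions of the non-zero entries in the last column of $A$. Then $(X_\lambda^Tx_\lambda)_n$ is normal with standard deviation at least $\lambda^{1/2}$, and so it lies in $(-1,1)$ with probability at most $\lambda^{-1/2}$.

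The columns are exchangeable, so $\gamma(X_\lambda)$ is $n$ times the probability in \eqref{eq:small}. Together, we get
\[
\limsup_{\lambda\to\infty}\gamma(X_\lambda)\le n\bigl(d^{-0.72n/d}+d^{-2}\bigr)<n\,d^{-0.72n/d}+1.
\]
Since \eqref{eq:range} allows only finitely many pairs $(m,n)$, one $\lambda$ works for all of them.
\end{proof}

Because the density of the entries of $C$ is arbitrary, the construction can be iterated. This yields a payoff distribution that does not depend on the size of the game.

\begin{theorem}\label{thm:iid}
There are a mixture $\mu$ of centered normal distributions with variances at least $1$ and an infinite set $D\subseteq\mathbb N$ with the following property. Let $m\in D$ and $m/\sqrt{\ln m}\le n\le m$, and let $X$ be an $m\times n$ game with i.i.d.\ payoffs drawn from $\mu$. Then $K$ and $L=1+\min\{U,V\}$ can be coupled so that
\[
K\ge L\quad\text{and}\quad\E(K-L)\le m^{1-0.7n/m}.
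\]
In particular, the following statements hold as $m\to\infty$ in $D$.
\begin{enumerate}
\item[(a)] $K/n\to1/2$ in probability, uniformly in the given range of $n$.
\item[(b)] If $n=m$, then $(2K-n)/\sqrt n$ converges in distribution to the minimum of two independent standard normal variables.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct integers $d_1<d_2<\cdots$ and random variables $Y_0,Y_1,\dots$ with even densities. Let $Y_0$ be standard normal, let $d_1\ge d_0$ be large, and let $d_{r+1}\ge d_r^4$ for all $r\ge1$. Given $Y_{r-1}$, apply Proposition~\ref{prop:small} with $d=d_r$ and the density of $Y_{r-1}$ to obtain $\lambda_r$. Write $\alpha_r$ and $\beta_r$ for the corresponding values of $\alpha$ and $\beta$, and let
\[
Y_r=\lambda_r^2a_r+\lambda_rb_r+Y_{r-1},
\]
where $a_r$ is $\alpha_r$-sparse, $b_r$ is $\beta_r$-sparse, and $Y_0,a_1,b_1,a_2,b_2,\dots$ are independent. Since $\sum_r(\alpha_r+\beta_r)<\infty$, almost surely only finitely many $a_r$ and $b_r$ are non-zero. So $Y=\lim_rY_r$ exists. Given which $a_r$ and $b_r$ are non-zero, $Y$ is centered normal with variance at least $1$. Let $\mu$ be the distribution of $Y$ and $D=\{d_1,d_2,\dots\}$.

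Let $m=d_r$, and let $X'$ be an $m\times n$ game whose payoffs are independent copies of $Y_r$. Then $-(X')^T$ is an $n\times m$ game of the same kind. By Proposition~\ref{prop:small}, both $\gamma(X')$ and $\gamma(-(X')^T)$ are at most $m^{1-0.72n/m}+1$. By Lemma~\ref{lem:excess}, the support size $K'$ of $X'$ satisfies
\[
\E K'-\E L\le m^{1-0.72n/m}+1.
\]
Moreover,
\[
\Prob(Y\neq Y_r)\le\sum_{k>r}(\alpha_k+\beta_k)=O\bigl(m^{-4}(\ln m)^2\bigr).
\]
So $X$ and $X'$ can be coupled to agree except with probability $O(m^{-2}(\ln m)^2)$. If $d_1$ is large enough, this implies $|\E K-\E K'|\le1$ and
\[
\E K-\E L\le m^{1-0.72n/m}+2\le m^{1-0.7n/m}.
\]
The coupling exists because $L\preceq K$ by Theorem~\ref{thm:bound}.

For (a), note that $\E(K-L)/n\le\sqrt{\ln m}\,e^{-0.7\sqrt{\ln m}}\to0$, and that $L/n\to1/2$ in probability since $n\le m$. For (b), we have $\E(K-L)\le n^{0.3}=o(\sqrt n)$, and the claim follows from the central limit theorem for $(U,V)$.
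\end{proof}

The limit in (b) is the skew-normal distribution with density $2\varphi(z)\Phi(-z)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Its mean is $-1/\sqrt\pi$, and it assigns probability $3/4$ to the negative numbers. In contrast, for every symmetric payoff distribution of finite positive variance, $(2K-n)/\sqrt n$ converges to a centered normal distribution with variance $1/2$ \citep[Theorem~1.1]{Zho26}. Since each $Y_r$ has finite variance, Zhou's theorem also shows that $\mu$ can be chosen so that $(2K-n)/\sqrt n$ has no limit at all. For this, choose $d_r'\ge d_r$ so large that the normal approximation for $Y_r$ is accurate to $1/r$ at size $d_r'$, and take $d_{r+1}\ge(d_r')^4$. The limit is then normal along $(d_r')$ and skew-normal along $(d_r)$.

Two questions remain open. We do not know whether a fixed i.i.d.\ payoff distribution can have the skew-normal limit along all sizes. We also do not know whether the upper bound in Theorem~\ref{thm:bound} is asymptotically attained by square games. It is attained for the probability of full support, where it reads $\Prob(K=n)\le2^{-(n-1)}$. Indeed, if $G$ is a generic matrix close to the identity, then $G^{s,t}$ is totally mixed whenever $s=\pm t$, which happens with probability $2^{-(n-1)}$ for uniformly random signs.

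\begin{thebibliography}{99}

\bibitem[Adler and Megiddo(1985)]{AdMe85}
I.~Adler and N.~Megiddo.
A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension.
\emph{Journal of the ACM}, 32:871--895, 1985.

\bibitem[Babai and Frankl(1992)]{BaFr92}
L.~Babai and P.~Frankl.
\emph{Linear Algebra Methods in Combinatorics}.
Department of Computer Science, University of Chicago, 1992.

\bibitem[Berg and Engel(1998)]{BeEn98}
J.~Berg and A.~Engel.
Matrix games, mixed strategies, and statistical mechanics.
\emph{Physical Review Letters}, 81:4999--5002, 1998.

\bibitem[Brandl(2017)]{Bra17}
F.~Brandl.
The distribution of optimal strategies in symmetric zero-sum games.
\emph{Games and Economic Behavior}, 104:674--680, 2017. arXiv:1611.06845.

\bibitem[Cosson and Massouli\'e(2026)]{CoMa26}
R.~Cosson and L.~Massouli\'e.
The value of random zero-sum games.
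arXiv:2601.07759, 2026.

\bibitem[Cover(1966)]{Cov66}
T.~M. Cover.
The probability that a random game is unfair.
\emph{Annals of Mathematical Statistics}, 37:1796--1799, 1966.

\bibitem[Faris and Maier(1987)]{FaMa87}
W.~G. Faris and R.~S. Maier.
The value of a random game: The advantage of rationality.
\emph{Complex Systems}, 1:235--244, 1987.

\bibitem[G\"artner and Welzl(2001)]{GaWe01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: Analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25:569--590, 2001.

\bibitem[Jonasson(2004)]{Jon04}
J.~Jonasson.
On the optimal strategy in a random game.
\emph{Electronic Communications in Probability}, 9:132--139, 2004.

\bibitem[Roberts(2006)]{Rob06}
D.~P. Roberts.
Nash equilibria of Cauchy-random zero-sum and coordination matrix games.
\emph{International Journal of Game Theory}, 34:167--184, 2006.

\bibitem[Todd(1986)]{Tod86}
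M.~J. Todd.
Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems.
\emph{Mathematical Programming}, 35:173--192, 1986.

\bibitem[Zhou(2026)]{Zho26}
H.~Zhou.
Equilibrium fluctuations and exact ties in random matrix games.
arXiv:2611.38719, 2026.

\end{thebibliography}

\end{document}
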